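\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Reg}{\mathrm{Reg}^{\mathsf{pol}}_T}
\newcommand{\cf}{\ell^{\Phi}}
\newcommand{\Rseq}{\mathfrak{R}^{\mathsf{seq}}_T(\ell^{\Phi}\circ\Pi)}
\newcommand{\Rnode}{\mathfrak{R}^{\mathsf{node}}_T(\ell^{\Phi}\circ\Pi)}
\newcommand{\zt}{\mathbf{z}}
\newcommand{\zetat}{\bm{\zeta}}
\newcommand{\eps}{\epsilon}

\begin{document}

\begin{center}
{\bf\LARGE Online learning with dynamics:\\[1mm] A random tree perspective}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit \emph{online learning with dynamics}, in which the learner's policies and the adversary's moves jointly drive a state. The main theorem of Bhatia and Sridharan bounds the minimax policy regret by the dynamic stability of a regularized empirical risk minimizer, twice a sequential Rademacher complexity, and a regularization term.

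We give a short proof of this theorem, in which one conditional expectation replaces the round-by-round symmetrization argument. We draw a random tree whose every branch is a play of the game. Given the labels on a random branch, the Rademacher sum along it averages to exactly half of the martingale that has to be controlled.

The proof also shows how the complexity must be defined: the adversary's input to the dynamics has to label the edges of the tree. The original definition, read literally, puts this input on the nodes, and we show that the theorem is false under that reading. The two readings agree when the adversary does not act on the dynamics.
\end{abstract}

\section{Introduction}

A learner who controls a system changes the conditions under which its later decisions are judged. A fair benchmark must therefore be run on the states that it would itself have produced. Regret against such a benchmark is called \emph{policy regret}. Bhatia and Sridharan~\cite{BS20} bounded its minimax value for arbitrary policy classes, losses and dynamics.

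Formally, a problem consists of a policy class $\Pi$, a set $\Z$ of adversarial moves, dynamics $\Phi$ and a loss $\ell$. Theorem~1 of~\cite{BS20} states that the value of the $T$-round game satisfies
\begin{equation}\label{eq:BS}
\V_T\le\sum_{t=1}^T\beta_{\mathsf{RERM},t}+2\,\Rseq+2\lambda\sup_{\pi\in\Pi}\Omega(\pi).
\end{equation}
Here $\beta_{\mathsf{RERM},t}$ measures the stability of the empirical risk minimizer with regularizer $\lambda\Omega$, and $\Rseq$ is the sequential Rademacher complexity of the counterfactual losses.

The original proof works inside $T$ alternating suprema and expectations. Most of it is a symmetrization in four stages. It introduces a second sample, exchanges the two samples according to random signs, splits the supremum over policies in two, and converts the nested operators into a supremum over trees. We instead fix one adversary, build a tree from it, and compute one expectation.

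\paragraph{Our contributions.}
\begin{enumerate}
\item We prove~\eqref{eq:BS}, with $\lambda$ in place of $2\lambda$ (Theorem~\ref{thm:main}). The proof exchanges no variables, splits no supremum, and manipulates no nested operators. Its only tools are the minimax hypothesis of~\cite{BS20}, a telescoping sum, and one application of Jensen's inequality.
\item We correct an index in the definition of the complexity. With the tree convention printed in~\cite{BS20}, the right side of~\eqref{eq:BS} can be $O(\sqrt T)$ while $\V_T\ge T$, so that version has no proof. The version we use is tight within a factor of two for sign-symmetric losses with no stability or regularization cost (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Related work}

\paragraph{Minimax analysis and sequential complexities.}
The analysis of regret by minimax duality goes back to Abernethy et al.~\cite{AABR09}. Rakhlin, Sridharan and Tewari~\cite{RST15} introduced sequential Rademacher complexity and proved~\eqref{eq:BS} for games without a state. Rakhlin, Shamir and Sridharan~\cite{RSS12} recast that argument as a backward induction with one symmetrization per round. We borrow their recursive description of the value.

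The work closest to ours is~\cite[Section~3]{RST11}, and our random tree is the one that defines distribution-dependent complexity there. In that paper the tree is the outcome of symmetrization: selector functions record how each exchange of variables alters the later conditional distributions. What we add is the identity~\eqref{eq:key}, which makes the exchanges unnecessary. We have not seen it used for this purpose.

\paragraph{Learning with histories and states.}
Han, Rakhlin and Sridharan~\cite{HRS13} extended sequential complexity to comparators that depend on the past. Their general definition also puts the history on the nodes of a tree, whereas their lower bound for supervised learning uses the signs themselves as the history, as our definition permits. Dynamic stability, and the idea of playing a regularized minimizer in the dual game, are due to~\cite{BS20}. Our telescoping sum is the be-the-leader argument of Kalai and Vempala~\cite{KV05}. Recently Xu~\cite{Xu26} studied known linear systems through switching costs, and observed that the stability term in~\eqref{eq:BS} can be linear in $T$ on a learnable problem.

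\section{Online learning with dynamics}

We recall the model of~\cite{BS20}. A move of the adversary is a pair $a=(z,\zeta)\in\Z=\Z_\ell\times\Z_\Phi$, where $z$ enters the loss and $\zeta$ enters the dynamics.

\subsection{Problem setup}

The game starts from a given state $x_1$. In each round $t\le T$,
\begin{itemize}
\item a policy $\pi_t\in\Pi$ and a move $a_t=(z_t,\zeta_t)$ are chosen simultaneously and then revealed;
\item the learner pays $\ell(\pi_t,x_t,z_t)$;
\item the next state is $x_{t+1}=\Phi(x_t,\pi_t,\zeta_t)+w_t$, where the noise $w_t$ has a known law.
\end{itemize}
Write $c_t=\E_w\,\ell(\pi_t,x_t,z_t)$ for the loss averaged over the noise, with all policies and moves held fixed. It is a function of $(\pi_{1:t},\zeta_{1:t-1},z_t)$. The \emph{counterfactual loss} $\cf_t(\pi,\zeta_{1:t-1},z_t)$ is the value of this function when $\pi_1=\dots=\pi_t=\pi$. The policy regret is
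\[
\Reg=\sum_{t=1}^Tc_t-\inf_{\pi\in\Pi}\sum_{t=1}^T\cf_t(\pi,\zeta_{1:t-1},z_t).
\]

\subsection{Minimax policy regret}

A \emph{history} of length $t$ is a list $h_t=(\pi_1,a_1,\dots,\pi_t,a_t)$. Put $\V(h_T)=\Reg$, and for shorter histories put
\begin{equation}\label{eq:minimax}
\V(h):=\inf_{q}\,\sup_{a\in\Z}\ \E_{\pi\sim q}\V(h,\pi,a)
\;=\;\sup_{p}\,\inf_{\pi\in\Pi}\ \E_{a\sim p}\V(h,\pi,a),
\end{equation}
where $q$ and $p$ range over distributions on $\Pi$ and $\Z$. The value of the game is $\V_T=\V(\varnothing)$. The second equality in~\eqref{eq:minimax} is the standing hypothesis of~\cite{BS20} that the minimax theorem applies in each round.

We adopt the regularity conventions implicit in~\cite{BS20}: values and expectations exist and are finite, and minimizers and nearly optimal distributions are chosen measurably. Measurability is automatic in our upper bound if $p$ in~\eqref{eq:minimax} can be taken finitely supported, for example when $\Pi$ and $\Z$ are compact metric spaces and the regret is continuous.

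\section{Upper bound on the value of the game}

The bound involves two notions, which we define first.

\paragraph{Sequential Rademacher complexity.}
Take the complete binary tree of depth $T$, and call the two edges leaving each node $-1$ and $+1$. A \emph{labelled tree} $(\zt,\zetat)$ has an element of $\Z_\ell$ on each internal node and an element of $\Z_\Phi$ on each edge. Along a branch $\eps\in\{\pm1\}^T$, write $\zt_t(\eps)$ and $\zetat_t(\eps)$ for the labels of the $t$th node and the $t$th edge. Thus $\zt_t$ depends only on $\eps_{1:t-1}$, and $\zetat_t$ only on $\eps_{1:t}$.

\begin{definition}\label{def:rad}
With $\eps$ uniform on $\{\pm1\}^T$ and the outer supremum over labelled trees,
\[
\Rseq=\sup_{(\zt,\zetat)}\E_\eps\sup_{\pi\in\Pi}S(\pi),
\qquad\text{where}\qquad
S(\pi)=\sum_{t=1}^T\eps_t\,\cf_t\big(\pi,\zetat_{1:t-1}(\eps),\zt_t(\eps)\big).
\]
\end{definition}

The whole argument $(\zetat_{1:t-1},\zt_t)$ of the $t$th loss is determined by $\eps_{1:t-1}$. So this quantity is at most the usual sequential Rademacher complexity~\cite{RST15} of the loss class $\{\cf(\pi,\cdot):\pi\in\Pi\}$ named in~\cite[Theorem~1]{BS20}, viewed as functions of the tuple $(\zeta_{1:t-1},z_t)$. Our theorem therefore holds for that complexity too. Section~\ref{sec:lower} treats the narrower convention of~\cite[Definition~1]{BS20}.

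\paragraph{Regularized ERM and dynamic stability.}
Fix $\Omega:\Pi\to\mathbb{R}_+$ and $\lambda\ge0$. Given distributions $p_{1:t}$ on $\Z$ and past inputs $\zeta_{1:t-1}$, the regularized empirical risk minimizer (ERM) is
\begin{equation}\label{eq:rerm}
\pi_t\in\argmin_{\pi\in\Pi}F_t(\pi),\qquad
F_t=\lambda\Omega+\sum_{s=1}^t\bar f_s,\qquad
\bar f_s(\pi)=\E_{(z,\zeta)\sim p_s}\,\cf_s(\pi,\zeta_{1:s-1},z).
\end{equation}

\begin{definition}
The regularized ERMs have dynamic stability parameters $\{\beta_{\mathsf{RERM},t}\}$ if, for all $p_{1:T}$, $a_{1:T}$ and $t$, the policies~\eqref{eq:rerm} satisfy
$|c_t-\cf_t(\pi_t,\zeta_{1:t-1},z_t)|\le\beta_{\mathsf{RERM},t}$.
\end{definition}

\begin{theorem}[Upper bound]\label{thm:main}
Let $(\Pi,\Z,\Phi,\ell)$ be any instance whose regularized ERMs have dynamic stability parameters $\{\beta_{\mathsf{RERM},t}\}$. Then
\[
\V_T\le\sum_{t=1}^T\beta_{\mathsf{RERM},t}+2\,\Rseq+\lambda\sup_{\pi\in\Pi}\Omega(\pi).
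\]
\end{theorem}

Since $\Omega\ge0$, this implies~\eqref{eq:BS}. Appendix~\ref{app:upper} contains the whole proof.

\paragraph{Proof sketch.}
Let a nearly optimal adversary play against the regularized ERM. Up to the first and last terms of the bound, the expected regret is at most $\E\sup_\pi\sum_t(\bar f_t(\pi)-f_t(\pi))$, where $f_t$ is the realized counterfactual loss. Now let the same adversary fill a tree, drawing one move for each edge. Each node copies its label from its $-1$ edge. A branch that leaves a node by $-1$ is scored on its own move and collects $-f_t$. A branch that leaves by $+1$ is scored on a move that has no effect on its future, and on average collects $+\bar f_t$. Each case has probability $1/2$, which accounts for the factor of two.

\section{Lower bounds on the value of the game}\label{sec:lower}

In~\cite[Definition~1]{BS20} and its footnote, both $\zt_t$ and $\zetat_t$ are functions of $\eps_{1:t-1}$. In our terms, the two edges leaving a node must then carry the same label. Write $\Rnode$ for the supremum in Definition~\ref{def:rad} over such trees only.

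If the dynamics ignore $\zeta$, the two complexities coincide, and Theorem~\ref{thm:main} gives the printed statement exactly. The next result shows that in general the larger complexity is needed. Call a loss \emph{sign-symmetric} if each $z\in\Z_\ell$ has a partner $-z\in\Z_\ell$ with $\ell(\cdot,\cdot,-z)=-\ell(\cdot,\cdot,z)$.

\begin{theorem}[Lower bound]\label{thm:lower}
\emph{(a)} Every instance with a sign-symmetric loss has $\V_T\ge\Rseq$.

\noindent\emph{(b)} For every $T$ there is a finite, noiseless instance with losses in $[-1,1]$ in which all stability parameters are zero, while
\[
\V_T\ge T\qquad\text{and}\qquad\Rnode\le1+2\sqrt T.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) adapts~\cite[Proposition~3(b)]{BS20} to edge labels. Part (b), with $\lambda=0$ and $T\ge20$, contradicts the node version of~\eqref{eq:BS}, and no larger constant repairs it.

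The step of the original argument that needs edge labels is the introduction of signs in~\cite[Appendix~B.1]{BS20}. That step exchanges $z_t$ with its copy while keeping $\zeta_t$ in place. This changes the joint law when $z_t$ and $\zeta_t$ are dependent.

\section{Examples}

\subsection{Online learning without a state}

If the loss ignores the state, then $c_t$ equals the counterfactual loss. Taking $\lambda=0$ gives the bound $\V_T\le2\,\Rseq$ of~\cite{RST15}. The constant cannot be lowered. For $T=1$, $\Pi=\Z_\ell=\{1,\dots,N\}$ and loss $\mathbb{I}[\pi\ne z]$, the value is $1-1/N$ and the complexity is $1/2$.

\subsection{Policy classes with a small cover}

Among the examples of~\cite{BS20}, only the linear quadratic regulator with adversarial disturbances lets the adversary act on the dynamics. Its complexity is estimated there by a uniform cover of the policy class. Such estimates lose nothing under Definition~\ref{def:rad}.

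\begin{corollary}
Suppose $|\cf_t|\le B$. Suppose also that there are $N$ policies such that every policy has counterfactual losses within $\alpha$ of those of one of them, uniformly in $t$, $\zeta_{1:t-1}$ and $z_t$. Then Theorem~\ref{thm:main} holds with $\alpha T+B\sqrt{2T\log N}$ in place of $\Rseq$.
\end{corollary}

\begin{proof}
Restricting to the $N$ policies lowers $\sup_\pi S(\pi)$ by at most $\alpha T$. On a fixed tree, each $S(\pi)$ is a sum of martingale differences bounded by $B$, so $\E e^{sS(\pi)}\le e^{s^2B^2T/2}$ for $s>0$. The expected maximum of $N$ such sums is thus at most $s^{-1}\log N+sB^2T/2$. Optimize over $s$.
\end{proof}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}

\paragraph{Specifying the adversary.}
Fix $\delta>0$. By~\eqref{eq:minimax}, each history $h$ of length less than $T$ has a distribution $p(h)$ such that
\[
\E_{a\sim p(h)}\V(h,\pi,a)\ge\V(h)-\delta\qquad\text{for all }\pi\in\Pi.
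\]
Generate a \emph{play} as follows. In round $t$, set $p_t=p(h_{t-1})$, take $\pi_t$ from~\eqref{eq:rerm}, and draw $a_t\sim p_t$. Both $p_t$ and $\pi_t$ are then functions of $a_{1:t-1}$. Each round lowers $\E\,\V(h_t)$ by at most $\delta$, so
\begin{equation}\label{eq:play}
\V_T\le\E\,\Reg+T\delta.
\end{equation}

\paragraph{Bound on the regret.}
Put $f_t(\pi)=\cf_t(\pi,\zeta_{1:t-1},z_t)$. Since $\pi_t$ is fixed before $a_t$ is drawn, $\E f_t(\pi_t)=\E\bar f_t(\pi_t)$. Stability therefore gives $\E c_t\le\beta_{\mathsf{RERM},t}+\E\bar f_t(\pi_t)$. Since $\pi_t$ minimizes $F_t$,
\[
\bar f_t(\pi_t)=F_t(\pi_t)-F_{t-1}(\pi_t)\le\inf F_t-\inf F_{t-1}.
\]
Summing and using $F_0\ge0$, we get $\sum_t\bar f_t(\pi_t)\le\inf F_T\le\sum_t\bar f_t(\pi)+\lambda\sup\Omega$ for every $\pi$. Hence
\begin{equation}\label{eq:regret}
\E\,\Reg\le\sum_{t=1}^T\beta_{\mathsf{RERM},t}+\lambda\sup\Omega
+\E\sup_{\pi\in\Pi}\sum_{t=1}^T\big(\bar f_t(\pi)-f_t(\pi)\big).
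\end{equation}

\paragraph{The random tree.}
Place moves on the edges of the binary tree, starting at the root. At a node reached through the moves $a_{1:t-1}$, draw two fresh independent moves from $p_t=p_t(\cdot\mid a_{1:t-1})$, one for each outgoing edge. Label each edge by the $\zeta$-part of its move. Label each node by the $z$-part of the move on its outgoing $-1$ edge. This defines a random labelled tree $(\zt,\zetat)$.

Choose a uniform branch $\eps$, independently of these draws. Let $a_t=(z_t,\zeta_t)$ be the move on its $t$th edge, and $a'_t=(z'_t,\zeta'_t)$ the move on the sibling of that edge. Whatever the value of $\eps$, these moves have the joint law
\[
\prod_{t=1}^Tp_t(da_t\mid a_{1:t-1})\;p_t(da'_t\mid a_{1:t-1}).
\]
Thus $a_{1:T}$ is distributed as the play. Moreover, given all of $a_{1:T}$, the sign $\eps_t$ is fair and $a'_t$ is an independent draw from $p_t$.

By construction, $\zetat_{1:t-1}(\eps)=\zeta_{1:t-1}$. The node label $\zt_t(\eps)$ is $z'_t$ if $\eps_t=+1$ and is $z_t$ if $\eps_t=-1$. So the $t$th term of $S(\pi)$ is $\cf_t(\pi,\zeta_{1:t-1},z'_t)$ in the first case and $-f_t(\pi)$ in the second. Integrating out the signs and the sibling moves gives, for all $\pi$ at once,
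\begin{equation}\label{eq:key}
\E\big[S(\pi)\,\big|\,a_{1:T}\big]=\frac12\sum_{t=1}^T\big(\bar f_t(\pi)-f_t(\pi)\big).
\end{equation}
By Jensen's inequality, the last term of~\eqref{eq:regret} is therefore at most
\[
2\,\E_{(\zt,\zetat)}\,\E_\eps\sup_{\pi\in\Pi}S(\pi)\le2\,\Rseq.
\]
Combine this with~\eqref{eq:play} and~\eqref{eq:regret}, and let $\delta\to0$.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of part (a)}

Fix a labelled tree. In round $t$, let the adversary toss a fair sign $\eps_t$ and play $z_t=-\eps_t\zt_t(\eps)$ and $\zeta_t=\zetat_t(\eps)$. Against any learner, $c_t$ is $-\eps_t$ times a function of $(\pi_{1:t},\eps_{1:t-1})$. These variables are independent of $\eps_t$, so $\E c_t=0$. The total counterfactual loss of $\pi$ is $-S(\pi)$. Every learner thus has expected regret $\E_\eps\sup_\pi S(\pi)$ against this adversary, and $\V_T$ is at least this number. Take the supremum over trees.\qed

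\subsection{Proof of part (b)}

\paragraph{Constructing the instance.}
Let $\Z_\ell=\Z_\Phi=\{\pm1\}$ and $\Pi=\{\pm1\}^T$, and write $\pi(t)$ for the $t$th coordinate of $\pi$. States are sign strings of length at most $T$; padding with zeros places them in $\mathbb{R}^T$. The first state is empty, there is no noise, and $\Phi$ appends $\zeta$ to the state. Thus $x_t=\zeta_{1:t-1}$. For a state $x$ of length $t-1<T$, set
\[
\ell(\pi,x,z)=z\,\pi(t)\,\mathbb{I}[x\text{ is a prefix of }\pi].
\]
States of length $T$ are absorbing and have loss zero. The game is finite, so~\eqref{eq:minimax} holds and minimizers exist. The learner has no effect on the state, so all stability parameters are zero.

\paragraph{Lower bound on the value.}
On the tree with $\zt_t\equiv1$ and $\zetat_t(\eps)=\eps_t$, the policy $\pi=\eps$ has $S(\pi)=T$. The loss is sign-symmetric, so part (a) gives $\V_T\ge T$.

\paragraph{Upper bound on the node complexity.}
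Suppose that both $\zt_t$ and $\zetat_t$ depend only on $\eps_{1:t-1}$. Then
\[
M_k=\sum_{t=1}^k\eps_t\,\zt_t(\eps)\,\zetat_t(\eps),\qquad 0\le k\le T,
\]
is a martingale with increments $\pm1$. If $\pi=\zetat_{1:T}(\eps)$, then $S(\pi)=M_T$. Otherwise let $k$ be the first coordinate at which the two strings differ. All terms of $S(\pi)$ after the $k$th vanish, so $S(\pi)\le M_{k-1}+1$. Doob's inequality $\E\max_kM_k^2\le4\,\E M_T^2=4T$ now gives
\[
\E_\eps\sup_{\pi\in\Pi}S(\pi)\le1+\E\max_{k\le T}|M_k|\le1+2\sqrt T.
\]
This holds for every such tree, which proves the claim.\qed

\end{document}
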